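# On Variational Properties of Minimizers of Nonconvex Nonsmooth Functionals without the Truncation Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under two unilateral growth conditions and a truncation hypothesis on the underlying space, Naniewicz proved that some global minimizer of a nonconvex nonsmooth functional satisfies an equation with an integrable multiplier. We show that under one weaker growth condition, and without truncation, every local minimizer satisfies this equation up to a nonnegative constant. The constant can be taken to be zero under a radial doubling condition. For convex autonomous potentials this condition is necessary and sufficient for the theorem to hold on all admissible spaces. On vector-valued Sobolev spaces $W^{l,q}$, $1<q<\infty$, over bounded Lipschitz domains we verify the truncation conjecture and obtain a measurable multiplier with no growth condition. For divergence-free $W^{1,q}_0$ fields on such a domain in $R^m$, $m\ge2$, the truncation hypothesis holds if and only if $q\ge m$. The same threshold governs the theorem itself when the potential may depend on the point.

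**Key words:** Global Optimization Problem, Hemivariational Inequality, Truncation, Divergence-Free Fields

## 1 Introduction

This paper deals with first order conditions for minimizers of functionals whose lower order term is nonconvex, nonsmooth and free of upper growth bounds. For locally Lipschitz functionals such conditions follow from Clarke's calculus [8] and lead to the hemivariational inequalities of Panagiotopoulos (see [19]). Without an upper bound the functional may be infinite arbitrarily close to a minimizer. Naniewicz [16] treated this case by combining a Galerkin scheme with the truncation method of Hedberg [12], Webb [21], and Brezis and Browder [7]. For later work under unilateral growth conditions see [15, 17, 18]. Our aim is to determine which part of the theorem of [16] depends on truncation, and when truncation is available.

Let $\Omega\subset R^m$ be a bounded domain and $V$ a Banach space continuously imbedded into $L^p(\Omega;R^N)$, $1\le p<\infty$. Let $\Phi:V\to R$ be Gâteaux differentiable and let $g\in V^\star$. The potential $j:\Omega\times R^N\to R$ is measurable in $x$ and satisfies $j(\cdot,0)\in L^1(\Omega)$. On each ball $|\xi|\le r$ it is Lipschitz in $\xi$, with a constant $L(r)$ independent of $x$. We usually omit $x$, and all conditions on $j$ are meant uniformly in $x$. Put

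$$I(v)=\Phi(v)+J(v)-\langle g,v\rangle,\qquad J(v)=\int_\Omega j(v)\,d\Omega ,$$

where $J(v)=+\infty$ if the positive part $j(v)^+$ is not integrable. A *local minimizer* is an element $u\in V$ with $j(u)\in L^1(\Omega)$ such that $I(u)\le I(v)$ for all $v$ near $u$ in $V$.

We write $j^0$ and $\partial j$ for Clarke's directional derivative and generalized gradient. The following two problems were posed in [16].

**Problem (P)** Find $u\in V$ with $I(u)=\inf_V I$.

**Problem (Q)** Find $u\in V$ for which there is $\chi\in L^1(\Omega;R^N)$ with

$$\langle\Phi'(u)-g,v-u\rangle+\int_\Omega\chi\cdot(v-u)\,d\Omega=0\quad\forall v\in V\cap L^\infty(\Omega;R^N),\tag{1.1}$$

$$\chi\cdot u\in L^1(\Omega),\qquad\chi\in\partial j(u)\ \text{a.e.},\qquad j(u)\in L^1(\Omega).$$

Theorem 3.5 of [16] states that, for $j$ independent of $x$, they have a common solution under the following four assumptions.

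**(S)** $V$ is reflexive and compactly imbedded into $L^p$, $p>1$, and $V\cap L^\infty$ is dense in $V$. The functional $\Phi$ is of class $C^1$, and $\Phi'$ is bounded, coercive and pseudo-monotone.

**(H1)** $j^0(\xi;-\xi)\le\beta(1+|\xi|)$.

**(H2)** $j^0(\xi;\eta-\xi)\le\alpha(r)(1+|\xi|^\sigma)$ for $|\eta|\le r$, $r>0$, where $1\le\sigma<p$.

**(H3)** For each $u\in V$ there are measurable $\varepsilon_k:\Omega\to[0,1]$ and a bounded sequence $\{\kappa_k\}\subset L^\infty(\Omega;R^N)$ such that the functions $(1-\varepsilon_k)u+\varepsilon_k\kappa_k$ belong to $V\cap L^\infty$ and converge to $u$ in $V$.

Set $E(\xi)=1+|\xi|^p+|j(\xi)|$. We shall use a weakening of (H2) and a radial doubling condition:

**(G1)** $j^0(\xi;\eta-\xi)\le\alpha(r)E(\xi)$ for $|\eta|\le r$, $r>0$.

**(G2)** $j^0(\xi;\xi)\le CE(\xi)$.

The main result is Theorem 3.3. Under (G1) alone, on any space $V$, *every local* minimizer solves (Q), except that the right hand side of (1.1) is a constant $\mu\ge0$. The multiplier lies in the Michel–Penot subdifferential, which is contained in Clarke's. One can take $\mu=0$ if either (G2) or (H3) holds. On the Sobolev spaces specified in Section 2, a version with a measurable multiplier needs no growth condition at all. These spaces satisfy (H3), which settles the truncation conjecture of [16, Section 4] for every order.

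Section 4 shows that the constant $\mu$ cannot be dropped. For convex $j$ independent of $x$, condition (G2) is exactly what allows (H3) to be deleted from the theorem of [16]. For divergence-free $W_0^{1,q}$ fields on a Lipschitz domain, (H3) holds if and only if $q\ge m$. For $q<m$ the conclusion of [16] fails for some convex $x$-dependent potential satisfying (H1) and (H2). In particular, the Stokes energy behaves differently in dimensions two and three.

## 2 Some Preliminaries and the Truncation Hypothesis

Besides $j^0$ we use the upper Dini derivative and the Michel–Penot derivative [14]:

$$j^D(\xi;\eta)=\limsup_{t\downarrow0}\frac{j(\xi+t\eta)-j(\xi)}t,\qquad j^\diamond(\xi;\eta)=\sup_{\zeta\in R^N}\limsup_{t\downarrow0}\frac{j(\xi+t\zeta+t\eta)-j(\xi+t\zeta)}t .$$

Both are jointly measurable, and both are Lipschitz and positively homogeneous in $\eta$. Moreover, $j^\diamond(\xi;\cdot)$ is sublinear and $j^D\le j^\diamond\le j^0$. Put

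$$\partial^Dj(\xi)=\{\chi\in R^N:\chi\cdot\eta\le j^D(\xi;\eta)\ \ \forall\eta\in R^N\},$$

and define $\partial^\diamond j$ in the same way. Then $\partial^Dj\subset\partial^\diamond j\subset\partial j$. The letter $C$ denotes constants which may change from line to line.

**Lemma 2.1** *Assume (G1). Let $r\ge1$, $|\eta|\le r$, $s\in[-r,r]$ and $w=\eta+s\xi$. If $s=-1$, or if (G2) holds, then*

$$j^0(\xi;w)\le CE(\xi),\qquad j(\xi+tw)-j(\xi)\le CtE(\xi)\quad\text{for }0\le t\le\frac1{2r},$$

*with $C$ independent of $x,\xi,\eta,s,t$.*

**Proof.** Put $\xi_t=\xi+tw$. Then $1+ts\ge\frac12$, $|\xi_t|\le2|\xi|+1$ and

$$(1+ts)w=(\eta-\xi_t)+(s+1)\xi_t .$$

The last term vanishes if $s=-1$. Otherwise we use $j^0(\xi_t;\pm\xi_t)\le CE(\xi_t)$, which follows from (G2) and from (G1) with $\eta=0$. In both cases (G1) and sublinearity give $j^0(\xi_t;w)\le CE(\xi_t)$. For $t=0$ this is the first estimate.

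The function $\psi(t)=(j(\xi_t)-j(\xi))^+$ is Lipschitz, and $E(\xi_t)\le C(E(\xi)+\psi(t))$ where $\psi(t)>0$. Hence $\psi'\le C(E(\xi)+\psi)$ a.e. Since $\psi(0)=0$, Gronwall's lemma gives the second estimate. ∎

Integration of (H1) along rays gives $j(\xi)\ge j(0)-L(1)-2\beta|\xi|$. Apart from continuity in $\xi$, such a lower bound is all that the direct method requires of $j$. Thus [16, Theorem 2.1] applies to our potentials.

**Theorem 2.2** ([16]) *Under (S) and (H1), problem (P) has a solution.*

From now on a *Sobolev space* means one of the following, with an integer $l\ge1$ and $1<q<\infty$:

- $W_0^{l,q}(\Omega;R^N)$, with no condition on $\partial\Omega$;
- $W^{l,q}(\Omega;R^N)$, with $\partial\Omega$ Lipschitz.

The next lemma is Hedberg's construction [12] (see also [1, Chapter 3]), carried out with one potential that dominates all components of two given functions.

**Lemma 2.3** *Let $V$ be a Sobolev space and $u,v\in V$. There are measurable $\eta_k:\Omega\to[0,1]$ such that*

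(a) *for a.e. $x$, $\eta_k(x)=1$ for all large $k$;*

(b) *$u$ and $v$ are essentially bounded on each set $\{\eta_k\ne0\}$;*

(c) *$\eta_kv\in V$ and $\eta_kv\to v$ in $V$.*

**Proof.** If $lq>m$, take $\eta_k=1$. Otherwise $l<m$. Extend $u,v$ to functions in $W^{l,q}(R^m;R^N)$ supported in a ball $B\supset\bar\Omega$, and put

$$F=1_B+|\nabla^lu|+|\nabla^lv|\in L^q(R^m).$$

If $V=W_0^{l,q}$, we extend by zero, write $v=\sum_n\phi_n$ with $\phi_n\in C_c^\infty(\Omega;R^N)$ and $\sum_n\|\phi_n\|_V<\infty$, and add $\sum_n|\nabla^l\phi_n|$ to $F$.

Let $R_i(x)=|x|^{i-m}$ and $U=R_l*F>0$. By the Calderón–Zygmund theorem, $U\in W^{l,q}(B)$. Hence $Z=\mathcal MF+|\nabla^lU|$ belongs to $L^q(B)$, where $\mathcal M$ is the maximal operator.

Let $w$ be either $U$ or a compactly supported $W^{l,q}$ function with $|\nabla^lw|\le F$. For $0\le i<l$ we have $|\nabla^iw|\le CR_{l-i}*F$, by differentiation of the kernel or by Sobolev's integral representation. Splitting the convolution at radius $\delta$ gives

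$$R_{l-i}*F\le C\delta^{l-i}\mathcal MF+\delta^{-i}U.$$

With $\delta=(U/Z)^{1/l}$ we obtain

$$|\nabla^iw|\le CU(Z/U)^{i/l}\quad\text{a.e. in }B,\qquad0\le i\le l,\tag{2.1}$$

the case $i=l$ being immediate.

Fix a smooth $\vartheta:R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\eta_k=\vartheta(U/k)$. Then (a) is clear, and (b) follows from (2.1) with $i=0$. The chain rule and (2.1) give

$$|\nabla^i(1-\eta_k)|\le C(Z/U)^{i/l}1_{\{U\ge k\}},$$

because the derivatives of $\vartheta$ at $U/k$ vanish unless $k\le U\le2k$. By Leibniz's rule,

$$|\nabla^i((1-\eta_k)w)|\le C(U+Z)1_{\{U\ge k\}},\qquad0\le i\le l.\tag{2.2}$$

The formal derivatives in (2.2) are weak derivatives. Indeed, all of them lie in $L^q(B)$, and those of order less than $l$ are smooth functions of functions that are absolutely continuous on almost all coordinate lines.

Taking $w=v$ we get $\eta_kv\to v$ in $W^{l,q}$. If $V=W_0^{l,q}$, apply (2.2) also to $v_n=\phi_1+\dots+\phi_n$. For fixed $k$ the functions $\eta_kv_n$ have compact support in $\Omega$, are bounded in $W^{l,q}$, and converge to $\eta_kv$ in $L^q$. Hence $\eta_kv\in V$. ∎

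For $m\ge2$, $1<q<\infty$ and $\partial\Omega$ Lipschitz, put

$$V_q=\{v\in W_0^{1,q}(\Omega;R^m):\operatorname{div}v=0\},\qquad\|v\|=\|\nabla v\|_{L^q}.$$

This space is reflexive and compactly imbedded into $L^q$, and smooth compactly supported fields are dense in it. So it is admissible in (S) with $p=q$.

**Proposition 2.4** *Every Sobolev space satisfies (H3) with $\kappa_k=0$. The space $V_q$ satisfies (H3) if $q\ge m$.*

**Proof.** For the first claim use Lemma 2.3 with $v=u$ and put $\varepsilon_k=1-\eta_k$. For $q>m$ we have $V_q\subset L^\infty$, and there is nothing to prove.

Let $q=m$. Bourgain and Brezis [6] proved that on a bounded Lipschitz domain every $f\in L^m$ with zero mean is the divergence of a field $Y\in W_0^{1,m}\cap L^\infty$ with

$$\|Y\|_{L^\infty}+\|Y\|_{W^{1,m}}\le C\|f\|_{L^m}.$$

Given $u\in V_m$, take $\eta_k$ from Lemma 2.3 in $W_0^{1,m}$. Let $Y_k$ correspond to $f_k=\operatorname{div}(\eta_ku)$, which tends to $0$ in $L^m$. Put $\delta_k=\|Y_k\|_{L^\infty}+1/k$ and consider only those $k$ for which $\delta_k<1$. The fields $(1-\delta_k)(\eta_ku-Y_k)$ belong to $V_m\cap L^\infty$ and converge to $u$. They have the required form with

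$$\varepsilon_k=1-(1-\delta_k)\eta_k\in[\delta_k,1],\qquad\kappa_k=-(1-\delta_k)Y_k/\varepsilon_k,\qquad|\kappa_k|\le1.\quad∎$$

## 3 Variational Properties

Throughout this section $u$ is a local minimizer of $I$ and $T=g-\Phi'(u)$. Put $\Omega_k=\{|u|\le k\}$. Let $X_u$ be the space of all $v\in L^\infty(\Omega;R^N)$ that vanish outside some $\Omega_k$.

**Lemma 3.1** *Let $w\in V$ and $h\in L^1(\Omega)$. If $j(u+tw)-j(u)\le th$ a.e. for all small $t>0$, then*

$$\langle T,w\rangle\le\int_\Omega j^D(u;w)\,d\Omega .$$

**Proof.** For small $t$ the function $j(u+tw)^+$ is integrable and $I(u+tw)-I(u)\ge0$. Divide by $t$, let $t\downarrow0$ along a sequence, and apply Fatou's lemma with the majorant $h$. ∎

The next lemma produces all the multipliers we need.

**Lemma 3.2** *Let $X\supset X_u$ be a linear space of measurable $R^N$-valued functions, closed under multiplication by characteristic functions of measurable sets. Let $z=0$ or $z=u$. Suppose that $j^\diamond(u;v-z)^+\in L^1(\Omega)$ for every $v\in X$, and that*

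$$\langle T,v-z\rangle\le\int_\Omega j^\diamond(u;v-z)\,d\Omega\quad\forall v\in V\cap X.\tag{3.1}$$

*Then there is a measurable $\chi\in\partial^\diamond j(u)$ such that $\chi\cdot z\in L^1(\Omega)$, $\chi\cdot v\in L^1(\Omega)$ for all $v\in X$, and*

$$\langle T,v\rangle=\int_\Omega\chi\cdot v\,d\Omega\quad\forall v\in V\cap X,\qquad\int_\Omega\chi\cdot z\,d\Omega\le\langle T,z\rangle.\tag{3.2}$$

**Proof.** Write $f(v)=j^\diamond(u;v-z)$. By (3.1) with $v=0$, $f(0)$ is integrable. Since $2f(0)\le f(v)+f(-v)$, so is $f(v)$ for every $v\in X$. Thus

$$F(v)=\langle T,z\rangle+\int_\Omega f(v)\,d\Omega$$

is a finite convex function on $X$ which majorizes $T$ on $V\cap X$. By the Hahn–Banach theorem, the restriction of $T$ to $V\cap X$ extends to a linear functional $\ell\le F$ on $X$.

For $v\in X$, $s>0$ and measurable $A\subset\Omega$ we have

$$s\,\ell(1_Av)\le F(0)+\int_A\big(f(sv)-f(0)\big)\,d\Omega.\tag{3.3}$$

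Let $\operatorname{mes}A\to0$ and then $s\to\infty$, and do the same with $-v$. It follows that $\ell(1_Av)\to0$ as $\operatorname{mes}A\to0$. So the additive set function $A\mapsto\ell(1_Av)$ is a signed measure with a density $\rho_v\in L^1(\Omega)$.

Now let $v\in X_u$. Since $f(sv)-f(0)\le s\,j^\diamond(u;v)$, inequality (3.3) with $A=\Omega$ and $s\to\infty$ yields

$$\ell(v)\le\int_\Omega j^\diamond(u;v)\,d\Omega .\tag{3.4}$$

In particular, $|\ell(v)|\le L(k+1)\|v\|_{L^1}$ if $v$ vanishes outside $\Omega_k$. Hence there is a measurable $\chi$, bounded on each $\Omega_k$, with $\ell(v)=\int_\Omega\chi\cdot v\,d\Omega$ on $X_u$. Taking $v=1_A\xi$ in (3.4), with $A\subset\Omega_k$ and $\xi$ rational, we find that $\chi\in\partial^\diamond j(u)$ a.e.

If $v\in X$ and $A\subset\{|u|+|v|\le k\}$, then $1_Av\in X_u$. Therefore $\rho_v=\chi\cdot v$ a.e. This proves the integrability of $\chi\cdot v$ and the equality in (3.2).

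The claims on $z$ are trivial for $z=0$. For $z=u$ we have $\chi\cdot u\ge-f(0)$, and $\ell(1_{\Omega_k}u)\le F(1_{\Omega_k}u)$ reads

$$\int_{\Omega_k}\chi\cdot u\,d\Omega\le\langle T,u\rangle+\int_{\Omega\setminus\Omega_k}f(0)\,d\Omega .$$

Fatou's lemma completes the proof. ∎

We come to the main result.

**Theorem 3.3** *Let $u$ be any local minimizer of $I$.*

(i) *If (G1) holds, there are $\chi\in L^1(\Omega;R^N)$ and a constant $\mu\ge0$ such that $\chi\in\partial^\diamond j(u)$ a.e., $\chi\cdot u\in L^1(\Omega)$, and*

$$\langle\Phi'(u)-g,v-u\rangle+\int_\Omega\chi\cdot(v-u)\,d\Omega=\mu\quad\forall v\in V\cap L^\infty(\Omega;R^N).\tag{3.5}$$

(ii) *If (G1) holds together with (G2) or with (H3), then $\chi$ can be chosen so that $\mu=0$. In particular, $u$ solves (Q).*

(iii) *Let $V$ be a Sobolev space, and impose no growth condition on $j$. There is a measurable $\chi\in\partial^Dj(u)$ such that*

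$$\chi\cdot v\in L^1(\Omega)\quad\text{and}\quad\langle\Phi'(u)-g,v\rangle+\int_\Omega\chi\cdot v\,d\Omega=0\tag{3.6}$$

*for every $v\in V$ for which the negative part $(\chi\cdot v)^-$ is integrable. These $v$ are dense in $V$. Under (H1) they include $u$. Under (G1), $\chi$ is integrable and $u$ solves (Q) with this $\chi$.*

**Proof.** *Step 1.* Assume (G1), and take $X=L^\infty(\Omega;R^N)$ and $z=u$. Since $E(u)\in L^1(\Omega)$, Lemma 2.1 with $s=-1$ and Lemma 3.1 verify the hypotheses of Lemma 3.2. The resulting $\chi$ is integrable because $X$ contains the constants. By (3.2), equation (3.5) holds with

$$\mu=\langle T,u\rangle-\int_\Omega\chi\cdot u\,d\Omega\ge0 .$$

This proves (i).

*Step 2.* Assume also (H3), and put $u_k=(1-\varepsilon_k)u+\varepsilon_k\kappa_k$. Along a subsequence $u_k\to u$ a.e., and $|\chi\cdot u_k|\le|\chi\cdot u|+C|\chi|$. Dominated convergence in $\langle T,u_k\rangle=\int_\Omega\chi\cdot u_k\,d\Omega$ gives $\mu=0$.

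*Step 3.* Assume (G1) and (G2). Take $z=0$ and

$$X=\{v+su:\ v\in L^\infty(\Omega;R^N),\ s\in L^\infty(\Omega)\}.$$

Lemma 2.1, applied pointwise, and Lemma 3.1 again verify the hypotheses of Lemma 3.2. Now $X$ contains $u$ and all bounded functions. Hence $\chi$ and $\chi\cdot u$ are integrable, and (3.2) gives (3.5) with $\mu=0$. This proves (ii).

*Step 4.* Let $V$ be a Sobolev space. Take $X=X_u$ and $z=0$. For $w\in X_u$ the functions $j^\diamond(u;w)$ and $(j(u+tw)-j(u))/t$, $0<t\le1$, are uniformly bounded. So Lemmas 3.1 and 3.2 apply and provide $\chi$.

Given $v\in V$, take $\eta_k$ from Lemma 2.3. Then $\eta_kv\in V\cap X_u$, so $V\cap X_u$ is dense in $V$, and

$$\int_\Omega\eta_k\,\chi\cdot v\,d\Omega=\langle T,\eta_kv\rangle\to\langle T,v\rangle .$$

If $(\chi\cdot v)^-$ is integrable, Fatou's lemma shows that $\chi\cdot v$ is integrable. Dominated convergence then gives (3.6).

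*Step 5.* We show that $\chi\in\partial^Dj(u)$. If $w\in V\cap X_u$ and $0\le\phi\in C_c^\infty(\Omega)$, then $\phi w\in V\cap X_u$. By Lemma 3.1,

$$\int_\Omega\phi\,\chi\cdot w\,d\Omega=\langle T,\phi w\rangle\le\int_\Omega\phi\,j^D(u;w)\,d\Omega .$$

Thus $\chi\cdot w\le j^D(u;w)$ a.e. Apply this to $w=\eta_kv$, where $v\in C_c^\infty(\Omega;R^N)$ equals a given vector $\xi$ on a ball compactly contained in $\Omega$. By Lemma 2.3(a), $\chi\cdot\xi\le j^D(u;\xi)$ a.e. on that ball. Countably many balls and rational vectors $\xi$ give the claim.

*Step 6.* Under (H1) we have $\chi\cdot u\ge-\beta(1+|u|)$, so $v=u$ is allowed in (3.6). Under (G1), maximizing $\chi\cdot(\eta-u)$ over $|\eta|\le1$ gives

$$|\chi|\le\chi\cdot u+\alpha(1)E(u).$$

This shows first that $v=u$ is allowed, and then that $\chi$ is integrable. Hence every $v\in V\cap L^\infty$ is allowed too, and (1.1) follows. ∎

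Since (H2) implies (G1), Theorems 2.2 and 3.3 yield the following extension of [16, Theorem 3.5].

**Corollary 3.4** *Assume (S), (H1) and (G1). Then (P) has a solution, and all its solutions satisfy the conclusion of Theorem 3.3(i). All of them solve (Q) if (G2) or (H3) holds. In particular, they do so if $V$ is a Sobolev space or $V=V_q$ with $q\ge m$.*

## 4 Necessity of the Conditions and Divergence-Free Fields

Both negative results of this section rest on one observation.

**Lemma 4.1** *Let $\Phi$ be strictly convex. Suppose that $u\in V$ and $T\in V^\star$ satisfy $j(u),j^0(u;u)\in L^1(\Omega)$ and*

$$\langle T,v-u\rangle\le J(v)-J(u)\quad\forall v\in V,\qquad\langle T,u\rangle>\int_\Omega j^0(u;u)\,d\Omega .$$

*Then, for $g=\Phi'(u)+T$, the element $u$ is the only solution of (P), and it does not solve (Q).*

**Proof.** For $v\ne u$ we have $I(v)-I(u)\ge\Phi(v)-\Phi(u)-\langle\Phi'(u),v-u\rangle>0$. If $u$ solved (Q), then (1.1) with $v=0$ would give

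$$\langle T,u\rangle=\int_\Omega\chi\cdot u\,d\Omega\le\int_\Omega j^0(u;u)\,d\Omega.\quad∎$$

Every convex $j:R^N\to R$ satisfies (H1), and (H2) with $\sigma=1$. Indeed, $j^0(\xi;\eta-\xi)\le j(\eta)-j(\xi)$, and $j$ has an affine minorant.

**Theorem 4.2** *Let $p>1$, and let $j$ be convex and independent of $x$. The following are equivalent:*

(a) *(P) and (Q) have a common solution for all $V,\Phi$ satisfying (S) and all $g\in V^\star$;*

(b) *(G2) holds;*

(c) *$j(2\xi)\le CE(\xi)$ for all $\xi\in R^N$.*

**Proof.** Since $j^0(\xi;\xi)\le j(2\xi)-j(\xi)$, (c) implies (b). By Corollary 3.4, (b) implies (a).

Suppose that (c) fails. Subtracting an affine function from $j$, whose linear part can be absorbed in $g$, we may assume $j\ge0=j(0)$. Then $j$ and $E$ are nondecreasing along rays. For every $t>0$ the ratio $j((1+t)\xi)/E(\xi)$ is unbounded, since otherwise iteration would give (c).

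Put $\pi(\xi)=j^0(\xi;\xi)$. By convexity, $j(\xi)\le\pi(\xi)\le j((1+t)\xi)/t$, so that

$$1+|\xi|^p+\pi(\xi)\le(1+1/t)E((1+t)\xi).$$

Hence $j((1+t)^2\xi)/(1+|\xi|^p+\pi(\xi))$ is unbounded for every $t>0$. The ratio $\pi(\xi)/(1+|\xi|^p)$ is also unbounded, because (c) fails.

Let $\epsilon_k=16^{-kp}\min\{1,\operatorname{mes}\Omega\}$ for $k\ge1$. By the above, we can choose nonzero vectors $\xi_k,\eta_k$ and pairwise disjoint sets $A_k,B_k\subset\Omega$ with

$$j((1+\tfrac1k)\xi_k)\operatorname{mes}A_k=1,\qquad(1+|\xi_k|^p+\pi(\xi_k))\operatorname{mes}A_k\le\epsilon_k,$$

$$\pi(\eta_k)\operatorname{mes}B_k=4^{-k},\qquad(1+|\eta_k|^p)\operatorname{mes}B_k\le\epsilon_k .$$

To a real sequence $s$ with $\|s\|^2=\sum_k4^{-k}s_k^2<\infty$ assign

$$v_s=\sum_k\Big[s_k\big(\xi_k1_{A_k}+\eta_k1_{B_k}\big)+4^k(s_k-s_{k+1})\eta_k1_{B_k}\Big].$$

The $k$-th term has $L^p$ norm at most $C2^{-k}\|s\|$. So $s\mapsto v_s$ is compact, and it is injective because $v_s=s_k\xi_k$ on $A_k$. Let $V$ be its range, with the Hilbert norm $\|s\|$, and let $\Phi=\frac12\|\cdot\|^2$. Finitely supported sequences give bounded functions, so (S) holds.

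Let $u$ correspond to $s=(1,1,\dots)$, and put $\gamma_k=\int_{A_k\cup B_k}\pi(u)\,d\Omega\le2\cdot4^{-k}$. Then $J(u)<\infty$, and

$$\langle T,v_s\rangle=s_1+\sum_k\gamma_ks_k$$

defines $T\in V^\star$ with $\langle T,u\rangle=1+\int_\Omega j^0(u;u)\,d\Omega$.

Choose $\chi\in\partial j(u)$, constant on each $A_k$ and $B_k$, with $\chi\cdot u=\pi(u)$. With $\Omega'_n=\bigcup_{k\le n}(A_k\cup B_k)$, a telescoping sum gives

$$\langle T,v_s-u\rangle=\lim_n\Big[\int_{\Omega'_n}\chi\cdot(v_s-u)\,d\Omega+s_{n+1}-1\Big].$$

If $J(v_s)<\infty$, then $s_k<1+1/k$ for all large $k$. By the subgradient inequality the limit is therefore at most $J(v_s)-J(u)$. Lemma 4.1 shows that (a) fails. ∎

We now turn to $V_q$. The field $u$ constructed below passes through infinitely many generations of small nozzles, each of which multiplies its speed by $\theta$. The fields $\chi_n$ are pressure forces on the walls of stream tubes, and so they are orthogonal to $u$. We write $v_1$ for the first component of $v$.

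**Proposition 4.3** *Let $1<q<m$. There are $\theta\ge2$, $u\in V_q$, $T_0\in V_q^\star$, bounded measurable vector fields $\chi_n$ and bounded probability densities $\rho_n$ on $\Omega$, $n\ge0$, such that:*

(a) *for a.e. $x$, only finitely many of $\chi_n(x)$, $\rho_n(x)$ are nonzero;*

(b) *$u=\theta^ne_1$ where $\rho_n\ne0$, while $\chi_n\cdot u=0$ and $u_1\ge\theta^n$ where $\chi_n\ne0$;*

(c) *$\langle T_0,v\rangle=\lim_n\big[\theta^{-n}\int_\Omega\rho_nv_1-\sum_{k<n}\int_\Omega\chi_k\cdot v\big]$ for all $v\in V_q$;*

(d) *$\int_\Omega|\chi_n||v|\le C(\theta/2)^n\|v\|$ for all $v\in V_q$.*

**Proof.** After a translation and a dilation we may assume that $[-4,4]^m\subset\Omega$. Write $x=(x_1,y)$, and put

$$S=(-\tfrac12,\tfrac12)^{m-1},\qquad K=(-3,3)\times S.$$

Fix $h\in C_c^\infty(S)$ with $0\le h\le2$ and $\int h=1$. Let $a(x)=1_{(-2,-1)}(x_1)h(y)$. For any function $\phi$ write $\phi_{c,s}(x)=s^{-m}\phi((x-c)/s)$.

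*Step 1. A nozzle.* Let $\lambda>1$, to be chosen in Step 3, and let $\theta=\lambda^{m-1}$. Take $\zeta\in C_c^\infty((-4,4)^m)$ with $0\le\zeta\le1$, equal to $1$ on $K$ and depending only on $x_1$ in $R\times S$. Put

$$\omega=1+(\lambda-1)\zeta,\qquad Y(x)=(Y_2,\dots,Y_m)(x)=\omega(x)y .$$

Define the smooth field $U$ by

$$U\cdot\xi=\det(\xi,\nabla Y_2,\dots,\nabla Y_m),\qquad\xi\in R^m.$$

It is divergence-free by the Piola identity, and it is orthogonal to every $\nabla Y_i$. Moreover, $U=e_1$ outside $\operatorname{supp}\zeta$, $U=\theta e_1$ on $K$, and $U_1=\omega^{m-1}\ge1$ on $R\times S$.

*Step 2. One generation.* Let $M$ be a positive integer, $d=1/M$, $0<r\le d/8$ and $s=r/\lambda$. Constants in this step may depend on $\lambda$, but not on $M$ or $r$. Divide $S$ into $M^{m-1}$ cubes $S_i$ with side $d$ and centres $y_i$. Put

$$c_i=(1,y_i),\qquad w_i=\int_{S_i}h\le2d^{m-1},\qquad H(x)=\sum_iw_ir^{1-m}h\Big(Y\Big(\frac{x-c_i}r\Big)\Big).$$

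Since $\omega\ge1$, the $i$-th summand is supported in the tube $R\times(y_i+rS)$. Let $f(x_1)$ be the Lipschitz function with support $[-2,1-s]$ and

$$f'=1_{(-2,-1)}-s^{-1}1_{(1-2s,1-s)} .$$

Set $\psi=f\nabla H$. In the $i$-th tube, $\omega((x-c_i)/r)$ equals $1$ for $-2<x_1<-1$ and equals $\lambda$ for $1-2s<x_1<1-s$. Therefore $f'H=\tilde a-\theta^{-1}\hat a$, where

$$\tilde a=1_{(-2,-1)}(x_1)\sum_iw_ir^{1-m}h\Big(\frac{y-y_i}r\Big),\qquad\hat a=\sum_iw_ia_{c_i,s}.$$

Let $v\in W^{1,q}(K;R^m)$ be divergence-free. As $fH$ is Lipschitz with compact support in $K$, we have $\int\nabla(fH)\cdot v=0$. This means that

$$\theta^{-1}\int\hat av_1-\int av_1-\int\psi\cdot v=\int(\tilde a-a)v_1 .$$

To estimate the right hand side, divide $(-2,-1)\times S$ into $d^{-m}$ cubes $\Delta$ of side $d$. On each of them,

$$\int_\Delta\tilde a=\int_\Delta a\le2d^m,\qquad|\tilde a-a|\le4(d/r)^m .$$

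Let $\nu=1/q-1/m\in(0,1)$. Interpolation between $L^1$ and $L^\infty$ gives $\|\tilde a-a\|_{L^{1/(1-\nu)}(\Delta)}\le Cd^mr^{-m\nu}$. The Sobolev–Poincaré inequality in $L^{1/\nu}(\Delta)$, whose constant is independent of $d$, now yields

$$\Big|\int_\Delta(\tilde a-a)v_1\Big|\le Cd^mr^{1-m/q}\|\nabla v\|_{L^q(\Delta)} .$$

Summing over $\Delta$ with Hölder's inequality, we obtain

$$\Big|\theta^{-1}\int\hat av_1-\int av_1-\int\psi\cdot v\Big|\le C(d^mr^{q-m})^{1/q}\|\nabla v\|_{L^q(K)}.\tag{4.1}$$

We also need two cruder bounds. We have $|\psi|+\hat a\le Cr^{-m}1_K$ and $\int\hat a=1$. Poincaré's inequality $\|\phi-\int a\phi\|_{L^1(K)}\le C\|\nabla\phi\|_{L^q(K)}$, with $\phi=|v|$, thus gives

$$\int\hat a|v|\le\int a|v|+Cr^{-m}\|\nabla v\|_{L^q(K)},\qquad\int|\psi||v|\le Cr^{-m}\Big(\int a|v|+\|\nabla v\|_{L^q(K)}\Big).\tag{4.2}$$

*Step 3. Iteration.* Fix an integer $B\ge8^q$. Put $b=B^{(m-1)/(m-q)}$ and choose $\lambda$ so that $\theta=8b^{2m}$. Let $M_n=M_0B^n$ and $d_n=1/M_n$, and define $s_n,r_n$ by

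$$M_n^{m-1}s_n^{m-q}=(2\theta)^{-q},\qquad r_n=\lambda s_n .$$

Then $r_n/d_n=\lambda(2\theta)^{-q/(m-q)}M_n^{-(q-1)/(m-q)}$. Since $q>1$, we can fix the integer $M_0$ so large that $r_n\le d_n/8$ for all $n$. Further,

$$r_n=r_0b^{-n},\qquad(d_n^mr_n^{q-m})^{1/q}=Cd_n^{1/q}\le C8^{-n}.\tag{4.3}$$

Let $\psi_n$ be the field of Step 2 with parameters $M_n,r_n$.

We define *cells* $c+\ell_nK$ of generation $n$, with weights $w_c$. The only cell of generation $0$ is $K$, with weight $1$. The children of $c+\ell_nK$ are the images of the boxes $c_i+s_nK$ of Step 2 under $x\mapsto c+\ell_nx$, with weights $w_cw_i$. Thus $\ell_{n+1}=\ell_ns_n$. The $\mathcal N_n$ cells of generation $n$ are disjoint, and

$$\sum_cw_c=1,\qquad w_c\le2^n/\mathcal N_n,\qquad\mathcal N_n\ell_n^{m-q}=(2\theta)^{-nq}.\tag{4.4}$$

Summing over these cells, define

$$\rho_n=\sum_cw_ca_{c,\ell_n},\qquad\chi_n=\theta^{-n}\sum_cw_c(\psi_n)_{c,\ell_n}.$$

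The children of a cell lie in it and occupy at most one eighth of its volume. This proves (a).

For $v\in V_q$, Hölder's inequality and (4.4) give

$$\sum_cw_c\big\|\nabla[v(c+\ell_n\,\cdot)]\big\|_{L^q(K)}\le2^n(\mathcal N_n\ell_n^{m-q})^{-1/q}\|v\|=(4\theta)^n\|v\|.\tag{4.5}$$

Apply (4.1) to the fields $v(c+\ell_n\,\cdot)$, multiply by $\theta^{-n}w_c$, and sum. By (4.3) and (4.5),

$$\Big|\theta^{-n-1}\int\rho_{n+1}v_1-\theta^{-n}\int\rho_nv_1-\int\chi_n\cdot v\Big|\le C2^{-n}\|v\| .$$

So the functionals in (c) converge in the norm of $V_q^\star$. We take $T_0$ to be their limit.

In the same way, the first bound in (4.2) gives

$$\int\rho_{n+1}|v|\le\int\rho_n|v|+C(4\theta b^m)^n\|v\|,$$

and hence $\int\rho_n|v|\le C(4\theta b^m)^n\|v\|$. The second bound then gives $\int|\chi_n||v|\le C(4b^{2m})^n\|v\|$, which is (d).

*Step 4. The field $u$.* Put $u^{(0)}=(U-e_1)/(\theta-1)$ and

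$$u^{(n+1)}(x)=u^{(n)}(x)+\theta^n\sum_c(U-e_1)\Big(\frac{x-c}{\lambda\ell_{n+1}}\Big),$$

where $c$ runs over the centres of the cells of generation $n+1$. In the coordinates in which a parent cell is $K$, the summands are $(U-e_1)((x-c_i)/r_n)$. They are supported in the disjoint cubes

$$c_i+(-4r_n,4r_n)^m\subset(\tfrac12,\tfrac32)\times S_i .$$

Since $s_nK\subset r_nK$, induction shows that $u^{(n)}=\theta^ne_1$ on all cells of generation $n$. By (4.4),

$$\|u^{(n+1)}-u^{(n)}\|=C\theta^n(\mathcal N_{n+1}\ell_{n+1}^{m-q})^{1/q}\le C2^{-n}.$$

Hence $u^{(n)}$ converges to some $u\in V_q$.

Call the image of $K\cap\{x_1>0\}$ the right half of a cell. All changes made to $u^{(n)}$ take place in the right halves of the cells of generation $n$. Since $\rho_n$ vanishes there, $u=\theta^ne_1$ where $\rho_n\ne0$.

Since $\psi_n$ vanishes for $x_1>1-s_n$, the field $\chi_n$ vanishes on the right halves of the cells of generation $n+1$. Thus $u=u^{(n+1)}$ where $\chi_n\ne0$. In the $i$-th tube of a parent cell, $u^{(n+1)}$ equals $\theta^nU((x-c_i)/r_n)$. By Step 1, this vector is orthogonal to $\nabla H$ and has first component at least $\theta^n$. This proves (b). ∎

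**Theorem 4.4** *Let $\Omega\subset R^m$, $m\ge2$, be a bounded Lipschitz domain. Let $1<q<\infty$, $V=V_q$ and $p=q$. The following are equivalent:*

(a) *$q\ge m$;*

(b) *$V_q$ satisfies (H3);*

(c) *(P) and (Q) have a common solution for every $j(x,\xi)$ satisfying (H1) and (H2), every $\Phi$ as in (S), and every $g\in V_q^\star$.*

*If $q<m$, then (c) fails for $\Phi(v)=\frac1q\int_\Omega|\nabla v|^q\,d\Omega$, some $g$, and some $j\ge0$ that is convex in $\xi$.*

**Proof.** Proposition 2.4 and Corollary 3.4 show that (a) implies (b) and that (b) implies (c).

Let $q<m$, and take the objects of Proposition 4.3. Put $\tau_n=n\theta^{-n}\le1$ and

$$j(x,\xi)=\sum_n\Big(|\chi_n(x)\cdot\xi|+\tau_n|\chi_n(x)|\big(\xi_1-u_1(x)\big)\Big)^++\sum_n\theta^{-n}\rho_n(x)\,(\xi_1-\theta^n-1)^+,$$

with $j=0$ for $x$ in the exceptional null set.

If $|\xi|\le r$, all terms with $n\ge2r$ vanish, by Proposition 4.3(b). The remaining terms are bounded uniformly in $x$. So $j$ is convex in $\xi$, $j(x,0)=0$, and $0\le j(x,\xi)\le\alpha(r)$ for $|\xi|\le r$, with some nondecreasing $\alpha$. Consequently $j$ is locally Lipschitz uniformly in $x$. Conditions (H1) and (H2) follow from $j^0(\xi;\eta-\xi)\le j(\eta)$.

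By parts (a) and (b) of Proposition 4.3,

$$j(u)=0,\qquad j^0(u;u)=\sum_n\tau_n|\chi_n|u_1\quad\text{a.e.}$$

By part (d), the formula

$$\langle T,v\rangle=\langle T_0,v\rangle+\sum_n\tau_n\int_\Omega|\chi_n|v_1\,d\Omega$$

defines $T\in V_q^\star$. Parts (b) and (c) give $\langle T_0,u\rangle=1$. Hence $\langle T,u\rangle=1+\int_\Omega j^0(u;u)\,d\Omega$.

Let $J(v)<\infty$. Then the integral of the $n$-th term of the second series in $j(v)$ tends to zero, so $\limsup_n\theta^{-n}\int_\Omega\rho_nv_1\le1$. Therefore

$$\langle T,v-u\rangle=\lim_n\Big[\theta^{-n}\int_\Omega\rho_nv_1-1+\sum_{k<n}\int_\Omega\big(-\chi_k\cdot v+\tau_k|\chi_k|(v_1-u_1)\big)\Big]\le J(v).$$

The functional $\frac1q\int_\Omega|\nabla v|^q\,d\Omega$ is strictly convex on $V_q$ and satisfies (S). Lemma 4.1 completes the proof. ∎

## 5 Final Remarks and Comments

Equation (3.5) contains two statements. One is the Euler–Lagrange equation against bounded test functions. The other is the energy inequality

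$$\langle\Phi'(u)-g,u\rangle+\int_\Omega\chi\cdot u\,d\Omega\le0.$$

Under (G1), truncation serves only to turn this inequality into an equality.

Condition (G2) puts no bound on the polynomial order of growth. For instance,

$$j(\xi)=\min\{|\xi_1|^a+|\xi_2|^2,\ |\xi_1|^2+|\xi_2|^a\}$$

satisfies (H1), (G1) and (G2) for every $a\ge2$. For this nonconvex potential, every local minimizer on the three-dimensional Stokes space $V_2$ solves (Q), although (H3) is false there. For power-law damping, energy equalities have been obtained by divergence-free approximation in [11, 13]. Theorem 4.4 shows that in the stationary problem the equality does not extend to all $x$-dependent potentials with unilateral growth. We do not know whether it can fail on $V_q$, $q<m$, for such a potential independent of $x$.

The truncation property for first order vector-valued Sobolev spaces is due to Naniewicz [17]. The scalar case of any order is Hedberg's theorem [12], and the analytic estimates in Lemma 2.3 belong to that theory. The limit passage in Step 4 of Theorem 3.3 is that of Brezis and Browder [7]. Existence results for hemivariational inequalities with unilateral growth can be found in [15, 18, 19]. Theorem 3.3 instead applies to a prescribed local minimizer, and it uses neither compactness nor any monotonicity of $\Phi'$.

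Several other ingredients of Section 3 have precedents. Test functions supported where the solution is bounded were used by Degiovanni and Zani [10] for problems in first order Sobolev spaces. Variations in the directions $v-u$ appear in [16] and, for convex integrands without upper bounds, in [9]. Lemma 3.2 is close in spirit to Rockafellar's duality for convex integral functionals [20] and to the treatment of nondifferentiable Lagrangians in [5]. Bounding derivatives by the integrand itself, as in (G2), is a classical device (see [4]). Cantor-type constructions are familiar from examples of the Lavrentiev gap [3]. We have not found Theorem 4.2, Proposition 4.3 or the threshold of Theorem 4.4 in the literature.

Finally, the inclusion in Theorem 3.3(iii) carries information that Clarke's gradient does not. If $j$ is directionally differentiable, then $\partial^Dj$ is the Fréchet subdifferential, which is empty at concave kinks. A local minimizer in a Sobolev space therefore takes values at such kinks only on a null set. For a related effect in scalar second order problems see [2].
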